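\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\g}{\mathfrak g}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fp}{\mathfrak p}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}

\title{Cubic polynomials on compact Lie groups:\\
the exact number of analytic integrals in involution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
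This paper determines the largest number of independent, globally defined,
real analytic integrals in involution of the reduced Hamiltonian system of
cubic polynomials. It does so for every compact connected Lie group with a
bi-invariant metric and every coadjoint orbit. When the group is semisimple
and the orbit is nontrivial in each simple factor, we prove that every such
integral is functionally dependent on the momentum and on the energies of
the simple factors. No growth condition or complex extension is assumed. If
the orbit has a nonzero central component, the system is instead completely
integrable by real analytic functions. The upper bound comes from a study of
the trajectories that return from arbitrarily long excursions.
\end{abstract}

\section{Introduction}

Riemannian cubic polynomials are the critical curves of the integral of the
squared covariant acceleration \cite{NHP,CS}. Let $G$ be a compact connected
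Lie group with a bi-invariant metric, and let $\g$ be its Lie algebra. A
curve in $G$ is a cubic polynomial exactly when its left trivialized
velocity $Y$ satisfies
\begin{equation}\label{eq:cubic}
\dddot Y+[Y,\ddot Y]=0 .
\end{equation}
Noakes calls the solutions Lie quadratics, and has studied their symmetries
and asymptotics for $SO(3)$ \cite{N1,N2,N3}. The classical conservation laws
are interpreted in Hamiltonian terms in \cite{GHMRV}. For the related
problem on the two-sphere, \cite{BSCK} reports numerical evidence of
non-integrability.

The closest earlier work is that of Abrunheiro, Camarinha and
Clemente-Gallardo \cite{ACC}. They reduce the problem to a Hamiltonian
system on $M_\eta=\cO_\eta\times\g\times\g^*$, where $\cO_\eta$ is the
coadjoint orbit of $\eta\in\g^*$. Put
\[
n=\dim\g,\qquad 2m=\dim\cO_\eta,\qquad
\mathrm r_\g=\tfrac12(\dim\g-\operatorname{rank}\g),
\]
so that there are $n+m$ degrees of freedom. For semisimple $G$ and regular
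$\eta$, they deduce from the Lie--Cartan theorem that there are
$n+1-\mathrm r_\g$ independent integrals in involution on an open subset of
$M_\eta$. They do not decide whether other integrals exist.

Our goal is to replace this lower bound by an exact count, for all $G$ and
$\eta$, in the class of real analytic functions defined on the whole of
$M_\eta$. Let $\g'$ be the sum of the simple ideals on which $\eta$ does not
vanish, and let $s$ be their number. Theorem~\ref{thm:count} states that the
largest number of independent integrals in involution in this class is
\[
\begin{cases}
n+s-\mathrm r_{\g'}&\text{if $\eta$ vanishes on the centre of $\g$},\\
n+m&\text{otherwise.}
\end{cases}
\]
The lower bounds follow quickly from the argument shift method
\cite{MF,PY}. The main work is Theorem~\ref{thm:main}: if $\g=\g'$, every
real analytic integral on $M_\eta$ is functionally dependent on the momentum
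and the energies of the simple factors. A proof of non-integrability would
only exclude a family of $n+m$ commuting integrals. Theorem~\ref{thm:main}
excludes even one additional integral, commuting or not, on each individual
orbit, singular orbits included.

At high energy, $Y$ moves almost along a parabola in a Cartan subalgebra.
Some trajectories escape with zero mean acceleration, and their neighbours
can return after a very long time with an arbitrary phase. A continuous
integral therefore induces a function at infinity, which is invariant under
a family of scattering maps. We compute these maps to first order and show
that they preserve only the known integrals. Analyticity carries this
conclusion back to $M_\eta$.

Several of these ideas come from celestial mechanics. The use of long
excursions to exclude real analytic integrals goes back to the work of
Sitnikov, Alekseev and Moser (see \cite{Moser}). Scattering maps and their
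Melnikov expansions are developed in \cite{DLS}, and are used at infinity in
\cite{DKRS}. Steering with several scattering maps, regarded as
approximate flows in the manner of control theory, is an idea of Gidea, de
la Llave and Seara (see \cite{GLS}). We prove directly all the dynamical
estimates that we need.

The paper is organized as follows. Section~2 fixes the notation. Section~3
introduces the Melnikov potential and proves a bracket condition for it.
Section~4 describes the dynamics at high energy. Section~5 proves the two
theorems and closes with examples.

\section{Preliminary notes}

This section recalls the reduced system and collects the facts on root
spaces that are used later.

\subsection{The reduced system}

The space $M_\eta$ is the reduction of $T^*G\times T^*\g$ by left
translations on the first factor \cite{ACC}. It is thus the symplectic
product of $\cO_\eta$ and $T^*\g$. Identify $\g^*$ with $\g$ by the metric,
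and let $\cO$ be the adjoint orbit of $-\eta$. In terms of the variables
$(\theta,Y,\xi)$ of \cite{ACC}, put $V=\xi$ and $Z=-\theta\in\cO$. The
Hamiltonian and its vector field $X_h$ are
\begin{equation}\label{eq:system}
h=\tfrac12|V|^2-\langle Y,Z\rangle,\qquad
\dot Y=V,\quad \dot V=Z,\quad \dot Z=[Z,Y].
\end{equation}
The flow is complete, since $|Z|$ is constant. The vector
\[
\mu=Z+[Y,V]
\]
is conserved. Its coordinates $\mu^1,\dots,\mu^n$ satisfy, up to a common
sign, the Lie--Poisson relations of $\g$. Analytic functions on the
connected manifold $M_\eta$ are called \emph{independent} if their
differentials are independent at one point, and hence on an open dense set.

Until Subsection~\ref{sub:count} we assume:
\begin{description}
\item[(H)] $\g=\g_1\oplus\dots\oplus\g_s$ is semisimple, and $\eta$ has a
nonzero component in each simple ideal $\g_i$.
\end{description}
A subscript $i$ denotes the component in $\g_i$. The energies
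$h_i=\frac12|V_i|^2-\langle Y_i,Z_i\rangle$ are integrals, and they commute
with each other and with $\mu$. We write $I=(h_1,\dots,h_s,\mu)$. Only $\g$
enters \eqref{eq:system}, so we take $G$ to be the adjoint group, regarded
as a group of matrices.

\subsection{Root spaces}

Let $T$ be a maximal torus with Lie algebra $\ft$ of dimension $r$. Put
$\fm=\ft^\perp$, and let $\Lambda\subset\ft$ be the kernel of $\exp$. For
$\phi\in\ft$ we abbreviate $\exp(\ad_\phi)$ to $e^\phi$. The roots
$\alpha\in\Delta$ are regarded both as linear forms on $\ft$ and as vectors
of $\ft$, and $\fm$ is the sum of the root planes $\fm_\alpha$,
$\alpha\in\Delta_+$. A root is \emph{isolated} if its simple ideal has rank
one.

Choose complex root vectors $E_\alpha$ so that the coordinate
$X_\alpha=\langle X,E_\alpha\rangle$ is an isometry $\fm_\alpha\to\C$, and
\[
X_{-\alpha}=\overline{X_\alpha},\qquad
[H,X]_\alpha=\mathrm i\,\alpha(H)X_\alpha\quad(H\in\ft).
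\]
If $\alpha+\beta\in\Delta$, then
$[E_\alpha,E_\beta]=N_{\alpha\beta}E_{\alpha+\beta}$ with
$N_{\alpha\beta}\ne0$. For $X,X'\in\fm$ we shall use the fact that
\begin{equation}\label{eq:parallel}
[X,X']_\ft=0\quad\text{if $X$ and $X'$ have parallel components in every
root plane.}
\end{equation}

Let $\fm^\circ$ be the set of $X\in\fm$ with all $X_\alpha\neq0$, and put
$\cO^\circ=\cO\cap\fm^\circ$. The projection $\cO\to\ft$ is a submersion at
$a$ exactly when the centralizer $\g_a$ meets $\ft$ trivially. This holds on
$\cO^\circ$, which is therefore a manifold.

\begin{lemma}\label{lem:orbit}
The set $\cO^\circ$ is not empty.
\end{lemma}

\begin{proof}
The projection $a\mapsto a_\ft$ is the moment map of $T$ on the complex flag
manifold $\cO$. By Atiyah's theorem \cite[Theorem 2]{Atiyah}, it maps each
$T^\C$-orbit onto the relative interior of the convex hull of the images of
the fixed points in its closure. Each fixed point attracts a dense open
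Bruhat cell, so some $T^\C$-orbit has all the fixed points in its closure.
These points form a Weyl group orbit, which has barycentre $0$ and spans
$\ft$ by (H). The image of this $T^\C$-orbit is thus an open set containing
$0$. If $H\in\ft$ fixes a point of the $T^\C$-orbit, it fixes all of them,
so $\langle\cdot,H\rangle$ is constant there and $H=0$. Hence the analytic
manifold $\{a\in\cO\cap\fm:\g_a\cap\ft=0\}$ is not empty.

Suppose that $a_\alpha$ vanishes identically near a point $a$ of this
manifold. For each $X\in\fm_\alpha$ there is then $H\in\ft$ such that
$\langle\cdot,X-H\rangle$ has a critical point on $\cO$ at $a$, that is,
$X-H\in\g_a$. So $\g_a\cap(\ft\oplus\fm_\alpha)$ is a two-dimensional
subalgebra of a compact algebra, and must be abelian. But for a basis $X,X'$
of $\fm_\alpha$ we have $[X-H,X'-H']_\ft=[X,X']\ne0$. Thus each $a_\alpha$
is nonzero on an open dense subset of the manifold.
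\end{proof}

Put $\cN=G\times\fm^\circ\times\cO^\circ$, with points $u=(g,c,a)$. The
group $T\times T$ acts freely on $\cN$ by
\begin{equation}\label{eq:gauge}
(g,c,a)\longmapsto(g\exp H,\ e^{-H}c,\ e^{H'}a).
\end{equation}
The quotient is the symplectic reduction of $T^*G\times\cO$ at zero. Left
translations of $g$ act on it with momentum map $\Ad_gc$. This map is a
submersion, because $\g_c\cap\ft=0$.

For a local $T\times T$-invariant function $\Psi(c,a)$, with gradients taken
in $\fm$, define
\begin{equation}\label{eq:XPsi}
X_\Psi=\bigl(g\,\nabla_c\Psi,\ [c,\nabla_c\Psi],\ -[a,\nabla_a\Psi]\bigr).
\end{equation}
This vector field is tangent to $\cN$ and projects to the Hamiltonian field
of $\Psi$ on the quotient. The corresponding bracket is
\begin{equation}\label{eq:bracket}
\{\Psi,\Psi'\}=\langle c,[\nabla_c\Psi,\nabla_c\Psi']\rangle
-\langle a,[\nabla_a\Psi,\nabla_a\Psi']\rangle .
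\end{equation}

\section{The Melnikov potential}

The aim of this section is to show that certain vector fields are bracket
generating. They will appear in Section~4 as the first order terms of the
scattering maps.

\subsection{Admissible functions}

Define $w\in\fm^\circ$ by $w_\alpha=c_\alpha a_{-\alpha}$. A local function
of $(c,a)$ is \emph{admissible} if it is a smooth $T$-invariant function of
$w$.

\begin{lemma}\label{lem:brackets}
Fix $a\in\cO^\circ$. For $c$ in an open dense subset of $\fm^\circ$, the
differentials of the admissible functions and of their pairwise brackets
span the cotangent space of $\fm^\circ/T\times\cO^\circ/T$ at $(c,a)$.
\end{lemma}

\begin{proof}
Call $k\in\C^\Delta$ a relation if $\sum k_\alpha\alpha=0$. The function
$\Psi_k=\sum k_\alpha\log w_\alpha$ then has admissible real and imaginary
parts. Put $P_{\alpha\beta}(c)=N_{\alpha\beta}c_{\alpha+\beta}/(c_\alpha
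c_\beta)$ if $\alpha+\beta\in\Delta$, and $P_{\alpha\beta}=0$ otherwise. By
\eqref{eq:bracket},
\[
\{\Psi_k,\Psi_{k'}\}=\sum_{\alpha,\beta}k_\alpha k'_\beta
\bigl(P_{\alpha\beta}(c)-P_{-\alpha,-\beta}(a)\bigr).
\]

Take a tangent vector annihilated by all the differentials in the statement.
After adding a vector tangent to the $T$-orbit of $c$, we may assume that it
does not move $w$. Let $x_\alpha$ be the derivative of $\log c_\alpha$ along
it, so that the derivative of $\log a_{-\alpha}$ is $-x_\alpha$. For
isolated $\alpha$, the modulus $|a_\alpha|$ is constant on $\cO^\circ$, so
$x_\alpha+x_{-\alpha}=0$. With
$e_{\alpha\beta}=x_{\alpha+\beta}-x_\alpha-x_\beta$, we also have
\begin{equation}\label{eq:linear}
\sum_{\alpha+\beta\in\Delta}k_\alpha k'_\beta
\bigl(P_{\alpha\beta}(c)+P_{-\alpha,-\beta}(a)\bigr)e_{\alpha\beta}=0
\quad\text{for all relations }k,k'.
\end{equation}
We must show that, for generic $c$, these equations force $x_\alpha$ to be
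linear in $\alpha$. The vector is then tangent to the $T\times T$-orbit.

Linear functions always solve the equations, so the claim is that a certain
minor does not vanish. The minors are Laurent polynomials in the $c_\alpha$,
and $\fm$ is a real form of $\C^\Delta$. It is therefore enough to find one
suitable $c\in(\C^*)^\Delta$. Since $P(c)$ is homogeneous of degree $-1$, we
may scale $c$ towards $0$ and omit the terms $P(a)$ from \eqref{eq:linear}.

Let $\alpha$ be a non-isolated root, and let $k$ be the indicator function
of $\{\alpha,-\alpha\}$. The equations say that
\[
\beta\longmapsto P_{\alpha\beta}e_{\alpha\beta}
+P_{-\alpha,\beta}e_{-\alpha,\beta}
\]
is the restriction of a linear function. It vanishes at $\alpha$. So it has
a constant value $\gamma$ on an $\alpha$-string $\beta_0,\dots,\beta_l$ with
$l\ge1$ and $\beta_0\ne\pm\alpha$, and the value $-\gamma$ on the opposite
string. Put $\sigma=x_\alpha+x_{-\alpha}$ and $e_j=e_{\alpha\beta_j}$. Then
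$e_{-\alpha,\beta_j}=-e_{j-1}-\sigma$, and
\[
P_{\alpha\beta_j}e_j-P_{-\alpha,\beta_j}(e_{j-1}+\sigma)=\gamma,
\qquad 0\le j\le l,
\]
where terms with zero coefficient are omitted.

Together with the equations of the opposite string, these are $2l+2$
equations. Take as unknowns $\sigma$, $\gamma$ and the $2l$ products
$P_{\alpha\beta_j}e_j$ of the two strings. Let $c_\alpha\to0$, with the
other coordinates fixed. The coefficients of the terms containing $e_{j-1}$
tend to zero. In the limit, the last equations of the two strings are
\[
-P_{-\alpha,\beta_l}\,\sigma=\gamma,\qquad
-P_{-\alpha,-\beta_0}\,\sigma=-\gamma,
\]
and the other equations express the products through $\sigma$ and $\gamma$.
The two coefficients of $\sigma$ are distinct monomials, so the limit system
is generically nonsingular. Hence so is the original one.

For generic $c$ we conclude that all $e_{\alpha\beta}$ and all
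$x_\alpha+x_{-\alpha}$ vanish. Induction on the height of a root shows that
$x$ is linear.
\end{proof}

\subsection{The potential and its vector fields}

For $\phi,q\in\ft$, regular $p\in\ft$, $c\in\fm$ and $a\in\cO$, define
\[
W=\Bigl\langle \ad_p^{-1}\int_{-\infty}^{\infty}
e^{\phi+qt+pt^2/2}c\,dt,\ a\Bigr\rangle .
\]
Evaluating the Fresnel integrals gives
\begin{equation}\label{eq:W}
W=\sum_{\alpha\in\Delta_+}b_\alpha\cos\theta_\alpha,\qquad
b_\alpha=|\kappa_\alpha w_\alpha|,\qquad
\theta_\alpha=\arg(\kappa_\alpha w_\alpha)+\alpha(\phi)
-\frac{\alpha(q)^2}{2\alpha(p)},
\end{equation}
where the nonzero numbers $\kappa_\alpha$ depend only on $p$, and do so
smoothly.

We now choose a base point. Take $a_0\in\cO^\circ$. Take a regular $p_0$
such that the numbers $1/\alpha(p_0)$, $\alpha\in\Delta_+$, are linearly
independent over $\mathbb Q$. This is possible because the functions
$1/\alpha$ are linearly independent. Let
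\[
\cK=\Bigl\{k\in\R^{\Delta_+}:\sum k_\alpha\alpha=0\Bigr\},
\]
and fix $k^1\in\cK$ with $k^1_\alpha\neq0$ for every non-isolated $\alpha$.
Fix $\rho>0$ such that $|\alpha(\phi)|<1$ for all $\alpha$ when
$|\phi|\le\rho$. If $q=0$ and all $\kappa_\alpha w_\alpha$ are positive,
then the following open condition holds.
\begin{description}
\item[(C)] On $|\phi|\le\rho$, all $|\theta_\alpha|<\pi/2$ and the Hessian
of $W$ in $\phi$ is negative definite. On $|\phi|=\rho$, we have
$\langle\nabla_\phi W,\phi\rangle<0$.
\end{description}
We can therefore choose $c_0\in\fm^\circ$ so that, at
$(q,p,c,a)=(0,p_0,c_0,a_0)$, condition (C) and the conclusion of
Lemma~\ref{lem:brackets} hold, and the numbers $|k^1_\alpha|/b_\alpha$ of
the non-isolated roots are distinct. Put $u_0=(1,c_0,a_0)$.

Under (C), $W$ has a unique critical point $\phi^*$ in $|\phi|\le\rho$. For
$p=p_0$ and small $q$, let $W^*_q(c,a)$ be the critical value. It is
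admissible and even in $q$. Its gradients in $q,c,a$ are those of $W$ at
$\phi^*$. At $\phi^*$, the numbers $k_\alpha=b_\alpha\sin\theta_\alpha$ form
an element $k(q)$ of $\cK$, and
\begin{equation}\label{eq:gradq}
\nabla_qW^*_q=\sum_{\alpha\in\Delta_+}k_\alpha(q)\,
\frac{\alpha(q)}{\alpha(p_0)}\,\alpha .
\end{equation}
This vector lies in the orthogonal complement $\fp\subset\ft$ of the $s$
components of $p_0$. Let $\cN_0\subset\cN$ be the level set of $\Ad_gc$
through $u_0$. Near $(0,u_0)$ in $\fp\times\cN_0$, consider the vector
fields
\[
\Xi_q=\bigl(-\nabla_qW^*_q,\ X_{W^*_q}\bigr).
\]

\begin{prop}\label{prop:hormander}
For every small $\delta>0$, the following family is bracket generating at
$(0,u_0)$ in $\fp\times\cN_0$: the differences $\Xi_{q'}-\Xi_q$ with
$|q|,|q'|\le\delta$, the generators of \eqref{eq:gauge}, and the fields
$X_{|w_\alpha|}$ with $\alpha$ isolated.
\end{prop}

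\begin{proof}
All quantities are evaluated at the base point. Call $q_1\in\ft$ rational if
all $\alpha(q_1)$ are nonzero rational numbers. We first prove a claim.
\begin{quote}
Let $\Gamma$ be analytic and semialgebraic on
$\{k\in\cK:|k_\alpha|<b_\alpha\}$, and let $q_1$ be rational. If
$\Gamma(k(\sqrt t\,q_1))$ is constant for small $t>0$, then $\Gamma$ is
constant.
\end{quote}
In \eqref{eq:W}, replace the terms $-\alpha(q)^2/2\alpha(p_0)$ by
independent small variables $\psi_\alpha$. Then $k$ is an analytic function
of $\psi$, and a semialgebraic function of the $e^{\mathrm i\psi_\alpha}$.
Its image contains a neighbourhood of $k(0)$ in $\cK$, since we may keep
$\phi$ fixed and solve $b_\alpha\sin\theta_\alpha=k_\alpha$ for $\psi$. If
$\Gamma$ were not constant, each level set of $\Gamma(k(\psi))$ would have
empty interior. It would then lie in the zero set of a nonzero trigonometric
polynomial. Such a polynomial cannot vanish on the segment
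$\psi_\alpha=-t\,\alpha(q_1)^2/2\alpha(p_0)$, whose slopes are rationally
independent. This proves the claim.

\emph{The directions of $\fp$.} We have
$\Xi_{-q}-\Xi_q=(2\nabla_qW^*_q,0)$. Suppose that $H\in\ft$ is orthogonal to
all these vectors, and put $\lambda_\alpha=\alpha(H)/\alpha(p_0)$. By
\eqref{eq:gradq} and the claim, $\sum k_\alpha\lambda_\alpha\alpha(q_1)=0$
for all $k\in\cK$ and all rational $q_1$. Hence
$\sum k_\alpha\lambda_\alpha\alpha=0$. For adjacent simple roots
$\alpha,\beta$, the relation among $\alpha,\beta,\alpha+\beta$ gives
$\lambda_\alpha=\lambda_\beta$. So $H$ is a combination of the components of
$p_0$, and our vectors span $\fp$.

\emph{The directions of $\cN_0$.} The coefficients of the fields do not
depend on the point of $\fp$, so it remains to treat their projections to
$\cN_0$. Take a tangent vector to $\fm^\circ$ at $w$, along which
$\log w_\alpha$ has derivative $\sigma_\alpha+\mathrm i\sigma'_\alpha$.
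Suppose that it is annihilated by all $d(W^*_q-W^*_0)$, and by $d|w_\alpha|$
for isolated $\alpha$. The derivative of $W^*_q$ along it is $\Gamma(k(q))$,
where
\[
\Gamma(k)=\sum_{\alpha\in\Delta_+}
\Bigl(\sigma_\alpha\sqrt{b_\alpha^2-k_\alpha^2}-\sigma'_\alpha k_\alpha\Bigr).
\]
By the claim, $\Gamma$ is constant. Its odd part vanishes, so
$\sigma'_\alpha$ is linear in $\alpha$. Expanding its even part along
$\R k^1$ gives
$\sum\sigma_\alpha b_\alpha(k^1_\alpha/b_\alpha)^{2j}=0$ for all $j\ge1$. A
Vandermonde determinant yields $\sigma_\alpha=0$ for non-isolated $\alpha$,
and for isolated $\alpha$ this was assumed. So the vector is tangent to the
$T$-orbit.

It follows that local coordinates on $\fm^\circ/T$ can be chosen among the
functions $W^*_q-W^*_0$ and the $|w_\alpha|$ with $\alpha$ isolated. By
Lemma~\ref{lem:brackets}, the differentials of these functions and of their
brackets span the annihilator of the $G$-orbit in $\cN/(T\times T)$. Their
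Hamiltonian fields span the symplectic orthogonal of that orbit, which is
the tangent space of $\cN_0/(T\times T)$.
\end{proof}

\section{Dynamics at high energy}

The purpose of this section is to describe the trajectories that lie between
escape and return. For $\eps>0$, substitute $\eps^{-1/3}Y$, $\eps^{-2/3}V$
and $\eps^{1/3}t$ for $Y$, $V$ and $t$. The system becomes
\begin{equation}\label{eq:scaled}
\dot Y=V,\qquad\dot V=\eps Z,\qquad\dot Z=[Z,Y],
\end{equation}
with the same orbit $\cO$. Now $\mu=Z+\eps^{-1}[Y,V]$, and we rescale the
energies to $h_i=\frac12|V_i|^2-\eps\langle Y_i,Z_i\rangle$. This is only a
change of coordinates, so $\eps$ may be taken as small as we wish. Functions
keep their names in the new coordinates.

\subsection{A moving frame}

Fix a smooth, odd, nondecreasing function $\beta(t)$ equal to $\pi/2$ for
$t\ge1$. Let $x=(\phi,q,p,u)$, with $\phi,q,p\in\ft$ and
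$u=(g,c,a)\in G\times\fm\times\cO$. When $A=q\sin\beta+p\cos\beta$ is
regular, put
\begin{gather*}
z=a_\ft,\qquad\zeta=e^{-\phi}a_\fm,\qquad B=-\ad_A^{-1}(c-\zeta),\qquad
y=B\cos\beta,\qquad v=-B\sin\beta,\\
\omega=-\ad_A^{-1}\bigl(v\sin\beta+\zeta\cos\beta+\dot\beta B\bigr),\qquad
\Pi_t(x)=\Ad_g(q+\eps y,\ p+\eps v,\ z+\zeta).
\end{gather*}
The map $\Pi_t$ sends solutions of
\begin{equation}\label{eq:frame}
\begin{aligned}
\dot\phi&=q,&\dot q&=p-\eps^2[\omega,y]_\ft,&
\dot p&=\eps z-\eps^2[\omega,v]_\ft,\\
\dot g&=\eps g\omega,\quad&\dot c&=\eps[c+z,\omega]_\fm,\quad&
\dot a&=\eps[a,e^\phi(y+\omega)]
\end{aligned}
\end{equation}
to solutions of \eqref{eq:scaled}.

To see this, follow the solution of \eqref{eq:scaled} through
$\Pi_{t_0}(x)$. Continue $g$ to the curve with $g^{-1}\dot g\in\fm$ for
which $\Ad_g^{-1}(Y\sin\beta+V\cos\beta)$ stays in $\ft$, and decompose
$\Ad_g^{-1}(Y,V,Z)$ as in the definition of $\Pi_t$. Then
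$y\sin\beta+v\cos\beta=0$, so
\begin{equation}\label{eq:mu}
\Ad_g^{-1}\mu=z+c,\qquad c=\zeta+[q,v]-[p,y]\in\fm .
\end{equation}
This gives the formula for $B$. The derivative of
$\Ad_g^{-1}(Y\sin\beta+V\cos\beta)$ has no $\fm$-component, which gives
$g^{-1}\dot g=\eps\omega$. Differentiating $\Ad_g^{-1}(Y,V,Z,\mu)$ gives the
rest of \eqref{eq:frame}, and also
\begin{equation}\label{eq:extra}
\dot z=\eps[c,\omega]_\ft,\qquad
\dot v=\zeta+[p,\omega]-\eps[\omega,v]_\fm .
\end{equation}

The map $\Pi=\Pi_0$ is an analytic submersion. Both $\Pi_t$ and
\eqref{eq:frame} are $\Lambda$-periodic in $\phi$. They are also invariant
under \eqref{eq:gauge} combined with $\phi\mapsto\phi+H+H'$. For $t\ge1$ and
for $t\le-1$ they are given by the same formulas, which do not involve $t$:
\begin{equation}\label{eq:far}
y=0,\qquad v=\ad_q^{-1}(c-\zeta),\qquad\omega=-\ad_q^{-2}(c-\zeta).
\end{equation}

Choose a smooth function $\chi$, compactly supported in
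$\ft_{\rm reg}\times\ft$, which equals $1$ near the compact set
\begin{equation}\label{eq:cutoff}
\{\pm(\lambda p_0,\lambda'p_0):\ \tfrac12\le\lambda\le1,\ 0\le\lambda'\le1\}.
\end{equation}
The \emph{truncated system} is \eqref{eq:frame} with $\omega$ replaced by
$\chi(q/t,p)\,\omega$ for $|t|\ge1$. For $j=1,\dots,4$, let $\cB_j$ be the
set of $x$ such that
\[
|q|,\quad\min_\pm|p\mp p_0|,\quad|c-c_0|,\quad|a-a_0|\ \le\ j\delta .
\]
It is compact modulo $\Lambda$. At $\eps=0$ the solutions have
$q(t)=q+pt$, with $p$ and $u$ constant. We fix $\delta$ so small that, for
initial points near $\cB_4$, these solutions have $A$ regular for $|t|\le1$,
and have $(q(t)/t,p)$ in a compact subset of the interior of $\{\chi=1\}$
for $|t|\ge1$. We also require that all $c_\alpha,a_\alpha$ be nonzero on
$\cB_4$, and that (C) hold on the part of $\cB_4$ where $p$ is near $+p_0$.

\subsection{Asymptotic data}

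\begin{lemma}\label{lem:asymptotic}
Let $\eps$ be small. The solution of the truncated system with
$x(0)=x\in\cB_4$ exists for all $t$. For $\pm t\ge1$ it satisfies, uniformly
in $x$ and $\eps$,
\begin{equation}\label{eq:asymptotic}
\begin{aligned}
u(t)&=u_\pm+O(\eps|t|^{-1}),& z(t)&=z_\pm+O(\eps|t|^{-3}),\\
q(t)&=Q_\pm(t)+O(\eps^2|t|^{-1}),\quad& p(t)&=\dot Q_\pm(t)+O(\eps^2t^{-2}),
\end{aligned}
\end{equation}
where $Q_\pm(t)=q_\pm+p_\pm t+\frac12\eps z_\pm t^2$. Moreover:
\begin{enumerate}
\item[(i)] The functions $z_\pm$ are $C^1$, and $z_\pm=z+O(\eps)$ in $C^1$.
The quotient $(z_+-z_-)/\eps$ converges in $C^1$ as $\eps\to0$. The
functions $p_\pm$ are H\"older continuous with exponent $4/7$.
\item[(ii)] The maps $\Omega_\pm(x)=(\phi,q_\pm,p_\pm,u_\pm)$, where
$\phi=\phi(0)$, are $O(\eps)$-close to the identity. They are homeomorphisms
onto their images, which contain $\cB_3$. As a function of $\phi$,
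$\Omega_\pm^{-1}-\mathrm{id}$ has Lipschitz constant $O(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat positive times. On $[0,1]$ the system is a regular perturbation.
For $t\ge1$, the bound $|\dot c|\le C\eps t^{-2}(1+|c|)^2$ keeps $c$
bounded, so the solution is global. Write $\cS_k$ for any smooth function of
$(t,x,\eps)$ that is $O(t^{-k})$, together with its first derivatives in
$x$, uniformly for bounded $c$. By \eqref{eq:far},
$\dot u=\eps\cS_2$ and $\dot p=\eps z+\eps^2\cS_3$.

By \eqref{eq:parallel}, $\dot z=-\eps\chi\,[\zeta,\ad_q^{-2}c]_\ft$. Thus
$\dot z/\eps$ is a sum of terms
\[
t^{-k}e^{\mathrm i\alpha(\phi)}\psi(q/t,p,u,\eps),\qquad\alpha\in\Delta,
\]
with $k=2$, where $\psi$ is smooth and vanishes for $(q/t,p)$ outside
$\operatorname{supp}\chi$. Consider any such term with $k\ge2$. The time
derivative of
\[
t^{-k-1}e^{\mathrm i\alpha(\phi)}\,\frac{\psi}{\mathrm i\,\alpha(q/t)}
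\]
equals that term, plus terms of the same form with $k+1$ or $k+2$ in place
of $k$, plus $\cS_{k+3}$. Here we used $\frac{d}{dt}(q/t)=(p-q/t)/t$.
Removing in turn the terms with $k=2,3,4$, we obtain a function
$\tilde z=z+\eps\cS_3$ such that
\begin{equation}\label{eq:normal}
\dot\phi=q,\quad\dot q=p,\quad\dot p=\eps\tilde z+\eps^2\cS_3,\quad
\dot{\tilde z}=\eps\cS_5,\quad\dot u=\eps\cS_2 .
\end{equation}
Integration gives \eqref{eq:asymptotic}. The asymptotic data are the uniform
limits of $u$, of $p-\eps t\tilde z$ and of
$q-tp+\frac12\eps t^2\tilde z$. So $\Omega_+$ is continuous and
$O(\eps)$-close to the identity.

(i) Let $\partial$ be a derivative with respect to the initial point, and
put $L(t)=\sup_{1\le t'\le t}t'^{-7/2}|\partial x(t')|$. From
\eqref{eq:normal},
\[
|\partial\dot{\tilde z}|\le C\eps Lt^{-3/2},\qquad
|\partial\dot p|\le C(1+\eps L)t^{1/2},\qquad
|\partial\dot u|\le C\eps Lt^{3/2}.
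\]
Integrating, three times in the case of $\partial\dot p$, gives
$L\le C(1+\eps L)$. So $L$ is bounded for small $\eps$. Hence $z_+$ is
$C^1$, and $z_+-\tilde z(t)=O(\eps t^{-1/2})$ in $C^1$. For fixed $t$, the
quotient $(\tilde z(t)-z(0))/\eps$ is smooth up to $\eps=0$. This proves the
statements about $z_\pm$.

Next, $p_+=p(t)-\eps tz_++O(t^{-2})$ and $|\partial p(t)|\le Ct^{3/2}$. For
nearby points $x,x'$ this gives
\[
|p_+(x)-p_+(x')|\le C\bigl(t^{3/2}|x-x'|+t^{-2}\bigr).
\]
Take $t=|x-x'|^{-2/7}$.

(ii) Consider two solutions with the same $(q_+,p_+,u_+)$, and denote their
difference by a hat. By \eqref{eq:asymptotic},
$L=\sup_{t\ge0}(1+t)^{-1/2}|\hat x(t)|$ is finite. Integrate
\eqref{eq:normal} from infinity. The two values of $\tilde z$ differ by at
most $C\eps Lt^{-7/2}$, and therefore
\[
|\hat p|\le C\eps L(1+t)^{-3/2},\qquad
|\hat q|+|\hat u|\le C\eps L(1+t)^{-1/2}.
\]
These bounds extend to $[0,1]$ by \eqref{eq:frame}. Integrating $\hat q$
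from $0$ gives $L\le|\hat\phi(0)|+C\eps L$. Thus
$|(\hat q,\hat p,\hat u)(0)|\le C\eps|\hat\phi(0)|$, which proves both the
injectivity and the Lipschitz bound. The inverse is continuous by
compactness modulo $\Lambda$. Since $\Omega_+$ is close to the identity,
Brouwer's theorem in local charts shows that its image contains $\cB_3$.
\end{proof}

Following the usage of celestial mechanics, we call $x$ \emph{forward
parabolic} if $z_+(x)=0$, \emph{backward parabolic} if $z_-(x)=0$, and
\emph{doubly parabolic} if both hold. On the corresponding half-line we have
$\chi=1$, by \eqref{eq:asymptotic}, so the solution represents a true
trajectory. Letting $t\to\pm\infty$ along it, we obtain
\begin{equation}\label{eq:Iinfty}
I(\Pi x)=I_\infty(p_\pm,u_\pm),\qquad
I_\infty(p,u)=\bigl(\tfrac12|p_1|^2,\dots,\tfrac12|p_s|^2,\ \Ad_gc\bigr).
\end{equation}

\subsection{Return from a long excursion}

In this subsection $\eps$ is small and fixed. By
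Lemma~\ref{lem:asymptotic}(i), $z_+$ is a submersion, so it has $C^1$ local
sections.

\begin{lemma}\label{lem:return}
Let $x_0$ be forward parabolic, with
$\Omega_+(x_0)=(\phi,q,p,u)\in\cB_2$. Let $\nu\mapsto x(\nu)$ be a $C^1$
map, defined near $0\in\ft$, with $x(0)=x_0$ and $z_+(x(\nu))=\nu$. For
large $\tau$ there are $\nu_\tau\to0$, $\phi_\tau\in\ft$ and continuous maps
$R_\tau:\{\ell\in\ft:|\ell|\le2\delta\}\to\cB_3$ with the following
properties.
\begin{enumerate}
\item[(i)] The time $2\tau$ flow of \eqref{eq:scaled} takes
$\Pi\bigl(x(\nu_\tau+\ell/(2\eps\tau^2))\bigr)$ to $\Pi(R_\tau(\ell))$.
\item[(ii)] As $\tau\to\infty$, uniformly in $\ell$,
\[
\Omega_-(R_\tau(\ell))=\bigl(\phi_\tau+\tfrac23\tau\ell+o(\tau),\
\ell+o(1),\ -p+o(1),\ u+o(1)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q^\nu$ be the polynomial $Q_+$ of $x(\nu)$. For large $\tau$, the map
$\nu\mapsto-(q_++2\tau p_+)(x(\nu))/(2\eps\tau^2)$ sends a small ball into
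itself. Let $\nu_\tau=O(1/\tau)$ be a fixed point, so that
$Q^{\nu_\tau}(2\tau)=0$.

Put $\nu=\nu_\tau+\ell/(2\eps\tau^2)$. In passing from $\nu_\tau$ to $\nu$,
the value of $q_+$ changes by $o(1)$, and that of $p_+$ changes by
$O(\tau^{-8/7})=o(1/\tau)$. Therefore
\begin{equation}\label{eq:parabola}
Q^\nu(2\tau)=\ell+o(1),\qquad \eps\tau\nu=-p+o(1),\qquad
\int_0^{2\tau}(Q^\nu-Q^{\nu_\tau})\,dt=\tfrac23\tau\ell+o(\tau).
\end{equation}

Follow the truncated system from $x(\nu)$ over $[0,\tau]$. Then reset the
clock from $\tau$ to $-\tau$, and follow it over $[-\tau,0]$. Let
$R_\tau(\ell)$ be the end point. We integrate \eqref{eq:normal} from
$-\tau$, with the initial errors given by \eqref{eq:asymptotic}. For
$-\tau\le t\le-1$ this gives $z(t)=\nu+O(\eps|t|^{-3})$, and then
\begin{equation}\label{eq:secondleg}
\begin{gathered}
q(t)=Q^\nu(2\tau+t)+O(\eps^2|t|^{-1}),\qquad
p(t)=\dot Q^\nu(2\tau+t)+O(\eps^2t^{-2}),\\
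u(t)=u_+(x(\nu))+O(\eps|t|^{-1}).
\end{gathered}
\end{equation}
On both legs, for $|t|\ge1$, the pair $(q(t)/t,p(t))$ is within
$O(\delta+\eps)+o(1)$ of
\[
\pm\bigl((1-|t|/2\tau)\,p_0,\ (1-|t|/\tau)\,p_0\bigr).
\]
This point belongs to the set \eqref{eq:cutoff}. Since $\delta$ and $\eps$
are small, $\chi=1$ throughout. By \eqref{eq:far}, the two legs form one
true trajectory, which proves (i). Continuing over $[-1,0]$, we see that the
components $(q,p,u)$ of $R_\tau(\ell)$ are $(\ell,-p,u)+O(\eps)+o(1)$. So
$R_\tau(\ell)\in\cB_3$.

The total increment of $\phi$ is $\int_0^{2\tau}Q^\nu dt+O(\log\tau)$. With
\eqref{eq:parabola}, this gives the first component in (ii). Finally, let
$x'$ be a limit, modulo $\Lambda$, of points $R_{\tau_j}(\ell_j)$ with
$\tau_j\to\infty$ and $\ell_j\to\ell$. By \eqref{eq:secondleg}, its backward
solution satisfies $q(t)=\ell-pt+O(1/|t|)$ and $u(t)=u+O(1/|t|)$. Hence
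$(q_-,p_-,u_-)(x')=(\ell,-p,u)$. Compactness and the continuity of
$\Omega_-$ give the other components.
\end{proof}

Write $\Omega_-(R_\tau(\ell))=(\Phi_\tau(\ell),D_\tau(\ell))$, where
$\Phi_\tau$ is the first component. Given $|\ell_0|<2\delta$, choose
$\lambda_\tau\in\Lambda$ at bounded distance from
$\phi_\tau+\frac23\tau\ell_0$. Then
\begin{equation}\label{eq:phase}
\frac{3}{2\tau}\bigl(\Phi_\tau(\ell)-\lambda_\tau-\phi'\bigr)
\longrightarrow\ell-\ell_0 ,
\end{equation}
uniformly in $\ell$ and in bounded $\phi'\in\ft$.

\begin{prop}\label{prop:f}
Let $F$ be a continuous integral of \eqref{eq:scaled}. There is a continuous
function $f(p,u)$, locally invariant under \eqref{eq:gauge}, such that
\[
F\bigl(\Pi\,\Omega_+^{-1}(\phi,q,p,u)\bigr)=f(p,u)
=F\bigl(\Pi\,\Omega_-^{-1}(\phi,q,-p,u)\bigr)
\]
for all $(\phi,q,p,u)$ in the interior of $\cB_2$ with $u\in\cN$.
\end{prop}

\begin{proof}
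Apply Lemma~\ref{lem:return} to $x_0=\Omega_+^{-1}(\phi,q,p,u)$, and fix any
$\phi'$ and $\ell_0$. By Brouwer's theorem, the left side of
\eqref{eq:phase} has zeros $\ell_\tau\to\ell_0$. Then $R_\tau(\ell_\tau)$
tends, modulo $\Lambda$, to $x'=\Omega_-^{-1}(\phi',\ell_0,-p,u)$. The
starting points of these trajectories tend to $x_0$, so
$F(\Pi x_0)=F(\Pi x')$. Since $(\phi,q)$ and $(\phi',\ell_0)$ are
arbitrary, the common value depends only on $(p,u)$. Its invariance follows
from that of $\Pi$ and \eqref{eq:frame}.
\end{proof}

\subsection{Scattering}

\begin{lemma}\label{lem:melnikov}
As $\eps\to0$, we have $(z_+-z_-)/\eps\to\nabla_\phi W$ in $C^1$. Uniformly
on the doubly parabolic points of $\cB_4$,
\[
u_+-u_-=\eps X_W+o(\eps),\qquad p_+-p_-=-\eps^2\nabla_qW+o(\eps^2),
\]
where $X_W$ is given by formula \eqref{eq:XPsi}.
\end{lemma}

\begin{proof}
By dominated convergence, $(u_+-u_-)/\eps$ tends uniformly to the integral
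of the corresponding coefficients of \eqref{eq:frame} along the solution
with $\eps=0$. On that solution, put $J=\ad_p^{-1}$. Equations \eqref{eq:mu}
and \eqref{eq:extra} give
\[
\omega=J(\dot v-\zeta),\qquad
e^\phi(y+\omega)=J\Bigl(\frac{d}{dt}(e^\phi v)-e^\phi c\Bigr).
\]
Since $v\to0$ at both ends, we get $\int\omega\,dt=\nabla_cW$ and
$\int e^\phi(y+\omega)\,dt=-\nabla_aW$. The definition of $W$ also gives
\[
-[a,\nabla_aW]_\ft=[c,\nabla_cW]_\ft=\nabla_\phi W .
\]
This identifies the limit in Lemma~\ref{lem:asymptotic}(i). At doubly
parabolic points, $z$ and $\nabla_\phi W$ are $o(1)$, and the formula for
$u$ follows.

For $p$, it suffices to treat a convergent sequence of doubly parabolic
points with $\eps\to0$. At the limit, $\nabla_\phi W=0$. By
\eqref{eq:asymptotic}, both terms of
$\dot p/\eps^2=z/\eps+[v,\omega]_\ft$ are $O((1+|t|)^{-3})$, so dominated
convergence applies again. The bilinear map $X*X'=[X,JX']_\ft$ on $\fm$ is
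symmetric. By \eqref{eq:extra} and $z_-=0$, the limit of $\dot p/\eps^2$ is
\[
c*v-c*\!\int_{-\infty}^t\!\zeta+v*(\dot v-\zeta)
=(c-\zeta)*v+\frac12\frac{d}{dt}(v*v)-c*\!\int_{-\infty}^t\!\zeta .
\]
The first term on the right vanishes by \eqref{eq:parallel}, and the second
has zero integral.

The third term is a sum of contributions $\gamma_\alpha(t)$ of the root
planes. Let $W_\alpha=b_\alpha\cos\theta_\alpha$. The function
$\gamma_\alpha$ tends to $0$ at $-\infty$ and to $\nabla_\phi W_\alpha$ at
$+\infty$. Its derivative is even about $t_\alpha=-\alpha(q)/\alpha(p)$.
Hence
\[
\int_{-R}^R\gamma_\alpha\,dt=(R-t_\alpha)\nabla_\phi W_\alpha+o(1)
\qquad(R\to\infty).
\]
Sum over $\alpha$, and use $\nabla_\phi W=0$ and
$\nabla_qW_\alpha=t_\alpha\nabla_\phi W_\alpha$.
\end{proof}

Fix $(q,p,u)$ within the bounds defining $\cB_2$, with $p$ near $+p_0$ and
$u\in\cN$. By Lemmas~\ref{lem:asymptotic}(ii) and \ref{lem:melnikov}, the
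maps
\begin{equation}\label{eq:splitting}
\phi\longmapsto\eps^{-1}(z_+-z_-)\bigl(\Omega_\pm^{-1}(\phi,q,p,u)\bigr)
\end{equation}
tend to $\nabla_\phi W$, uniformly and in Lipschitz norm. By (C), for small
$\eps$ each of them is strictly monotone on $|\phi|\le\rho$ and points
inwards on the boundary. So it has exactly one zero in this ball. We denote
the resulting doubly parabolic point by
\[
x_\pm(q,p,u)=\Omega_\pm^{-1}(\phi,q,p,u).
\]
By uniqueness and compactness it depends continuously on $(q,p,u)$. Its
phase $\phi$ tends uniformly to $\phi^*$ as $\eps\to0$.

\section{Integrals of motion}

We now combine the two preceding sections. We determine the integrals first
at infinity, and then on $M_\eta$. Finally we count the commuting ones.

\subsection{Invariants at infinity}

A function on $M_\eta$ is \emph{$G$-finite} if its translates under the
diagonal adjoint action span a finite-dimensional space. In this subsection,
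$F$ is a fixed continuous $G$-finite integral of \eqref{eq:system}. The
function $f$ of Proposition~\ref{prop:f} depends on $F$ and $\eps$.

\begin{lemma}\label{lem:rankone}
Let $\alpha$ be isolated. For small $\eps$, the function $f$ is constant
along $X_{|w_\alpha|}$ in a neighbourhood of $(p_0,u_0)$ that does not
depend on $\eps$.
\end{lemma}

\begin{proof}
Let $\g_i$ be the ideal of $\alpha$, and let $E$ be the unit vector along
$(\Ad_gc)_i$. The trajectories of $X_{|w_\alpha|}$ are the circles
$t\mapsto(\exp(tE)g,c,a)$. On such a circle, $f$ is a trigonometric
polynomial in $t$. Its frequencies are bounded in terms of $F$ alone,
because the rescaling and $\Pi\,\Omega_+^{-1}$ are $G$-equivariant.

Let $x=x_+(0,p,u)$. The potential $W$ has a second nondegenerate critical
point, obtained by adding $\pi$ to $\alpha(\phi)$. The map
\eqref{eq:splitting} has a zero near it. This gives a doubly parabolic point
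$x'$ with the same $(q_-,p_-,u_-)$ as $x$. The system \eqref{eq:frame} is a
product over the simple ideals, so we may replace the components of $x'$
outside $\g_i$ by those of $x$; the truncation remains inactive.

By \eqref{eq:Iinfty}, the data $(p_+,u_+)$ of $x$ and $x'$ have the same
value of $I_\infty$. They differ only in the rank one ideal $\g_i$. So they
differ by a small element of $T\times T$ and a displacement $\vartheta$
along the circle. Lemma~\ref{lem:melnikov} gives
$|\vartheta|=2\eps|\kappa_\alpha a_\alpha|+o(\eps)$. By
Proposition~\ref{prop:f}, $f$ has the same value at both, and this remains
true after translating $x$ and $x'$ by $\exp(tE)$. Thus the trigonometric
polynomial has a nonzero period of size $O(\eps)$. For small $\eps$ it is
constant.
\end{proof}

We use the Chow--Rashevskii theorem in the following form, which is the one
given by its usual proof \cite[Section 3.2]{ABB}. Suppose that a family of
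vector fields is closed under change of sign and is bracket generating at a
point $o$. Then there are members $\Xi^1,\dots,\Xi^L$ and arbitrarily small
positive times $t^*=(t_1^*,\dots,t_L^*)$ such that
\begin{equation}\label{eq:chow}
\mathcal E(t)=\exp(t_L\Xi^L)\circ\dots\circ\exp(t_1\Xi^1)(o)
\end{equation}
is a submersion at $t^*$ and $\mathcal E(t^*)=o$.

\begin{prop}\label{prop:constant}
There is a neighbourhood $U$ of $(p_0,u_0)$ in $\ft\times\cN$ such that, for
all small $\eps$, the function $f$ is constant on each fibre of
$I_\infty|_U$.
\end{prop}

\begin{proof}
Let $|q|,|q'|\le\delta$. For $(p,u)$ near $(p_0,u_0)$, put $x=x_+(q,p,u)$.
For $0\le\lambda\le1$, let $S_\lambda(p,u)$ be the data $(p_+,u_+)$ of the
point
\[
x_-\bigl(q_-(x)+\lambda(q'-q),\ p_-(x),\ u_-(x)\bigr).
\]
This is a continuous family of maps, and $S_0=\mathrm{id}$ by the uniqueness
in the definition of $x_-$. Each $S_\lambda$ preserves $f$ by
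Proposition~\ref{prop:f}, and preserves $I_\infty$ by \eqref{eq:Iinfty}.

Take $(\bar p,\bar u)$ near $(p_0,u_0)$. On its $I_\infty$-fibre we use
coordinates in $\fp\times\cN_0$. The first is the orthogonal projection of
$(p-\bar p)/\eps$ to $\fp$. The second is the projection of $u$ to $\cN_0$
in a fixed product chart of the submersion $\Ad_gc$. By
Lemma~\ref{lem:melnikov}, in these coordinates
\[
S_\lambda=\mathrm{id}+O(\eps),\qquad
S_1=\mathrm{id}+\eps(\Xi_{q'}-\Xi_q)+o(\eps)
\]
as $(\eps,\bar p,\bar u)\to(0,p_0,u_0)$, uniformly on a fixed neighbourhood
of $o=(0,u_0)$. For $t\ge0$, put $j=\lfloor t/\eps\rfloor$. The maps
$S_{t/\eps-j}\circ S_1^{\,j}$ depend continuously on $t$ and preserve $f$.
By the convergence of Euler's method, they tend uniformly to the flow of
$\Xi_{q'}-\Xi_q$ for small $t$. The other fields of
Proposition~\ref{prop:hormander} are tangent to every fibre, and their exact
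flows preserve $f$, by Proposition~\ref{prop:f} and
Lemma~\ref{lem:rankone}.

Apply \eqref{eq:chow} to the fields of Proposition~\ref{prop:hormander} and
their negatives. Restrict $\mathcal E$ to a small disc through $t^*$ that it
maps diffeomorphically onto a neighbourhood of $o$. Now start from
$(\bar p,\bar u)$ instead of $o$, and replace each flow by the
$f$-preserving map just described. We obtain continuous maps on the disc
that converge uniformly to $\mathcal E$, and on whose images
$f=f(\bar p,\bar u)$. By Brouwer's theorem, these images contain a fixed
neighbourhood of $o$ once $(\eps,\bar p,\bar u)$ is close enough to
$(0,p_0,u_0)$. So $f$ is locally constant on the fibres, in a neighbourhood
of $(p_0,u_0)$ independent of $\eps$. Choose $U$ inside it with connected
fibres.
\end{proof}

\subsection{Analytic integrals}

\begin{theorem}\label{thm:main}
Let $\g$ be compact and semisimple, with $s$ simple ideals, and let $\eta$
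have a nonzero component in each of them. Then
$h_1,\dots,h_s,\mu^1,\dots,\mu^n$ are independent, and every real analytic
integral $F:M_\eta\to\R$ of \eqref{eq:system} satisfies
\begin{equation}\label{eq:wedge}
dF\wedge dh_1\wedge\dots\wedge dh_s\wedge d\mu^1\wedge\dots\wedge d\mu^n=0 .
\end{equation}
\end{theorem}

\begin{proof}
By the Peter--Weyl theorem, $F$ is a limit, locally in $C^1$, of functions
$\int_G\varphi(g)\,F\circ\Ad_g\,dg$, where $\varphi$ is a matrix coefficient
of a finite-dimensional representation. These are $G$-finite analytic
integrals, and \eqref{eq:wedge} passes to the limit. So we may assume that
$F$ is $G$-finite. Take $U$ from Proposition~\ref{prop:constant}, and then
fix a small $\eps$.

Let $x^*=\Omega_+^{-1}(0,0,-p_0,u_0)$. The map $(I\circ\Pi,z_+)$ is
$O(\eps)$-close in $C^1$ to
\[
x\longmapsto\bigl(\tfrac12|p_1|^2,\dots,\tfrac12|p_s|^2,\
\Ad_g(c+z),\ z\bigr),
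\]
so it is a submersion at $x^*$. In particular, the components of $I$ are
independent. Choose an analytic chart around $x^*$ in which the fibres of
$I\circ\Pi$ are parallel convex plaques. Every plaque close to that of $x^*$
contains a forward parabolic point $x_0$ close to $x^*$, at which $z_+$
restricted to the plaque is a submersion. Write its data $(p_+,u_+)$ as
$(-\bar p,\bar u)$. Let $\Sigma$ be any affine $r$-disc through $x_0$, in
its plaque, on which $dz_+(x_0)$ is invertible. We claim that
\[
\psi=F\circ\Pi|_\Sigma-f(\bar p,\bar u)
\]
vanishes identically.

\emph{Zeros of $\psi$.} Parametrize $\Sigma$ near $x_0$ by $\nu=z_+$, and
apply Lemma~\ref{lem:return}. Fix any closed ball in $\{|\ell|<\delta\}$,
with centre $\ell_0$. On the product of $\{|\phi|\le\rho\}$ with this ball,
consider the map
\[
(\phi,\ell)\longmapsto
\Bigl(-z_+\bigl(\Omega_-^{-1}(\phi,D_\tau(\ell))\bigr),\
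\frac3{2\tau}\bigl(\Phi_\tau(\ell)-\lambda_\tau-\phi\bigr)\Bigr).
\]
We have $D_\tau(\ell)\to(\ell,\bar p,\bar u)$, and the map
\eqref{eq:splitting} points inwards. So, for large $\tau$, the first
component has positive inner product with $\phi$ when $|\phi|=\rho$. By
\eqref{eq:phase}, the second has positive inner product with $\ell-\ell_0$
on the boundary of the ball. The map therefore has degree one and has a
zero.

At this zero, $R_\tau(\ell)$ is forward parabolic. Its data $(p_+,u_+)$ are
within $O(\eps)+o(1)$ of $(\bar p,\bar u)$, so they lie in $U$. They lie in
the $I_\infty$-fibre of $(\bar p,\bar u)$, because $I$ is conserved and
$I\circ\Pi$ is constant on $\Sigma$. Propositions~\ref{prop:f} and
\ref{prop:constant} give $F(\Pi R_\tau(\ell))=f(\bar p,\bar u)$. Put
$\sigma_\tau=1/(2\eps\tau^2)$. We have shown that, for all large $\tau$, the
given ball contains a point $\ell$ with
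\begin{equation}\label{eq:zeros}
\psi\bigl(x(\nu_\tau+\sigma_\tau\ell)\bigr)=0 .
\end{equation}

\emph{Vanishing of $\psi$.} Suppose that $\psi\not\equiv0$. Being analytic,
it has a finite order $j$ at $x_0$. In affine coordinates on $\Sigma$,
Taylor's formula gives, for bounded $X$,
\[
\psi\bigl(x(\nu_\tau)+\sigma_\tau X\bigr)=P_\tau(X)+O(\sigma_\tau^{j+1}),
\]
where $P_\tau$ is a polynomial of degree at most $j$. Since
$x(\nu_\tau)\to x_0$, its norm is at least $\sigma_\tau^j/C$. Along a
sequence $\tau\to\infty$, the polynomials $P_\tau/\|P_\tau\|$ converge to a
nonzero polynomial $P$. Since $x(\nu)$ is $C^1$,
\[
\sigma_\tau^{-1}\bigl(x(\nu_\tau+\sigma_\tau\ell)-x(\nu_\tau)\bigr)
\longrightarrow dx(0)\,\ell
\]
uniformly in $\ell$. By \eqref{eq:zeros}, $P\circ dx(0)$ has a zero in every
closed ball contained in $\{|\ell|<\delta\}$. As $dx(0)$ is invertible,
$P=0$. This contradiction proves the claim.

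The discs $\Sigma$ cover a set with nonempty interior in the plaque, so the
analytic function $F\circ\Pi$ is constant on the plaque. This holds for all
plaques near that of $x^*$. Since $\Pi$ is a submersion, \eqref{eq:wedge}
holds on an open subset of $M_\eta$, and hence everywhere.
\end{proof}

The next consequence will let us remove assumption (H).

\begin{lemma}\label{lem:drift}
Assume (H). If $F:M_\eta\to\R$ is real analytic and $X_h^2F=0$, then
$X_hF=0$.
\end{lemma}

\begin{proof}
Fix a small $\eps$, and use the plaques and the points $x_0$ of the last
proof. The derivative $F_1$ of $F$ along \eqref{eq:scaled} is an analytic
integral. By Theorem~\ref{thm:main}, $F_1\circ\Pi$ is constant on each
plaque. Lemma~\ref{lem:return} gives
\[
2\tau F_1\bigl(\Pi x(\nu_\tau)\bigr)
=F\bigl(\Pi R_\tau(0)\bigr)-F\bigl(\Pi x(\nu_\tau)\bigr).
\]
The right side is bounded, because $\Pi(\cB_4)$ is compact. Hence
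$F_1(\Pi x_0)=0$. So $F_1$ vanishes on an open set, and therefore
everywhere.
\end{proof}

\subsection{Integrals in involution}\label{sub:count}

We now drop assumption (H). We need two results of the argument shift method
for a compact Lie algebra $\g$. First, $\g^*$ carries
$\dim\g-\mathrm r_\g$ independent Poisson commuting polynomials \cite{MF}.
Second, every coadjoint orbit of dimension $2m$ carries $m$ such polynomials
\cite[Theorem 2.4]{PY}. The complex statements give the real ones, because a
compact orbit is Zariski dense in its complexification, which is a
semisimple orbit.

\begin{theorem}\label{thm:count}
Let $G$ be a compact connected Lie group of dimension $n$ with a
bi-invariant metric, and let $\eta\in\g^*$, with $\dim\cO_\eta=2m$. Let
$\g'$ be the sum of the $s\ge0$ simple ideals on which $\eta$ does not
vanish. The largest number of independent real analytic integrals in
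involution of \eqref{eq:system}, defined on all of $M_\eta$, is:
\begin{enumerate}
\item[(a)] $n+s-\mathrm r_{\g'}$, if $\eta$ vanishes on the centre of $\g$,
and this number is attained by polynomials;
\item[(b)] $n+m$, if $\eta$ does not vanish on the centre of $\g$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\g''$ be the orthogonal complement of $\g'$, and let $n'$ and $n''$
be the two dimensions. Then $M_\eta=M'\times T^*\g''$ and $X_h=X'+X''$. Here
$X'$ is the system of $\g'$, which satisfies (H) or is trivial, and $X''$ is
the free motion $\dot Y''=V''$, $\dot V''=0$.

Take the $s$ energies $h_i$, the $n''$ coordinates of $V''$, and
$n'-\mathrm r_{\g'}$ independent commuting polynomials in the momentum
$\mu'$ of $M'$. These $n+s-\mathrm r_{\g'}$ integrals commute. They are
independent by the first statement of Theorem~\ref{thm:main}.

Conversely, let $F$ be an analytic integral, and let $F_j$ be the term of
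degree $j$ in its Taylor series at $V''=0$. Then $X'F_0=0$ and
$X'F_j=-X''F_{j-1}$. If $X'F_{j-1}=0$, then $X'^2F_j=0$, because $X'$ and
$X''$ commute. Lemma~\ref{lem:drift} then gives $X'F_j=0$. By induction and
analyticity, $X'F=0$.

Theorem~\ref{thm:main} now applies to $F$ for each fixed $(Y'',V'')$.
Consider the open dense set where $\mu'$ is regular and $(h_i,\mu')$ is a
submersion. There, $dF$ lies in the span of the differentials of $h_i$,
$\mu'$, $Y''$ and $V''$. This space has dimension $s+n'+2n''$, and the
Poisson tensor has rank $2\mathrm r_{\g'}+2n''$ on it. Its isotropic
subspaces have dimension at most
\[
s+n'+2n''-(\mathrm r_{\g'}+n'')=n+s-\mathrm r_{\g'} .
\]

(b) The central component $e$ of $Z$ is constant on $\cO$ and nonzero. The
system is the product of a system on $T^*(\R e)$ and a Hamiltonian system on
$M^\perp=\cO\times T^*(e^\perp)$. The latter has a complete analytic flow
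$\varphi_t$. The function $\vartheta=\langle V,e\rangle/|e|^2$ satisfies
$\dot\vartheta=1$.

On $M^\perp$ there are $n-1+m$ independent commuting polynomials $\Psi_j$,
namely the coordinates of $V$ in $e^\perp$ and $m$ polynomials on $\cO$. The
functions $\Psi_j\circ\varphi_{-\vartheta}$ are analytic integrals on
$M_\eta$. They commute, because $\varphi_t$ is symplectic and they depend on
the factor $T^*(\R e)$ only through $\vartheta$. They are independent, as is
seen at $\vartheta=0$. They remain so when $h$ is added, since only $h$
depends on $\langle Y,e\rangle$. This gives $n+m$ integrals in involution,
the largest number that the dimension allows.
\end{proof}

\begin{remark}
For semisimple $G$ and regular $\eta$, the maximum is $n+s-\mathrm r_\g$. It
equals the number $n+1-\mathrm r_\g$ of \cite{ACC} exactly when $\g$ is
simple.
\end{remark}

\begin{remark}
The integrals in Theorem~\ref{thm:main} cannot be replaced by integrals on
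an arbitrary open invariant set. Along \eqref{eq:system} we have
$\frac{d}{dt}\langle Y,V\rangle=\frac32|V|^2-h$. So each trajectory with
$h<0$ crosses the hypersurface $\langle Y,V\rangle=0$ exactly once, and
transversally. The coordinates of the crossing point provide $2(n+m)-1$
independent analytic integrals on $\{h<0\}$.
\end{remark}

\begin{example}
For $SO(3)$ and $\eta\ne0$ there are four degrees of freedom. Every real
analytic integral on $M_\eta$ is functionally dependent on $h$ and $\mu$,
and the maximum in involution is three. For $SO(4)$ and regular $\eta$ there
are eight degrees of freedom and the maximum is six, while \cite{ACC} gives
five. For $U(2)$ and non-central $\eta$ there are five degrees of freedom.
The maximum is four if $\eta$ is traceless, and five otherwise.
\end{example}

\end{document}
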